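# Optimal individual prediction at a nearly parametric rate for non-Gaussian linear mixed-effects model with system noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of individual trajectories in a mixed-effects model whose system noise is an integrated Lévy-driven Ornstein–Uhlenbeck process. The laws of the random effect, the driving process and the measurement error are all unknown. Each of $N$ individuals has a bounded number of visits at its own times, and dropout may depend on past responses. We prove a Tweedie-type formula that expresses the best predictor of level and slope through the marginal law of the responses and the autoregression parameter alone. For self-decomposable laws with exponential moments and a supersmooth error, the nonparametric maximum-likelihood predictor then has regret $(\log N)^C/N$. This is minimax up to the logarithm, although the driving law cannot be estimated at any polynomial rate. For wider classes we obtain bounds in mean absolute error. The Gaussian predictor has non-vanishing regret unless all three components are Gaussian.

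## 1. Introduction

### 1.1. Background and motivation

Taylor, Cumberland and Sy [18] added an integrated Ornstein–Uhlenbeck (OU) process to the linear mixed-effects model so that a patient's slope can change over time. Imamura and Masuda [11] showed that the parameters of this model can be estimated at rate $\sqrt N$ by the Gaussian quasi-likelihood, without specifying any of its three component distributions.

The model is also used to determine the level of a given patient's marker, its rate of change, and its future course. For these tasks a Gaussian fit delivers only the best *linear* predictor. The best predictor depends on all three distributions, and Asar et al. [2] compute it by placing them in parametric families. This raises the question of whether one can leave the distributions unspecified and still predict optimally.

Recovering the distributions is a severely ill-posed deconvolution problem. Moreover, the data contain no replicates: the latent level moves between visits, and the slope is never measured. We show that, in spite of this, ignorance of the three distributions costs only a logarithmic factor over large nonparametric classes.

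### 1.2. Setup and objective

Fix $q\in\{1,2\}$, $\kappa\in(0,2]$ and a large constant $A$. Individual $i\le N$ has a planned *schedule* $0=t_{i0}<t_{i1}<\dots<t_{in_i}\le A$, with gaps at least $1/A$ and $n_i\ge q+1$. The responses are
$$Y_{ij}=X_{ij}^\top\beta+U_i(t_{ij})+\epsilon_{ij},\qquad U_i(t)=b_{i1}+b_{i2}t+\int_0^t\zeta_i(s)\,ds .\tag{1.1}$$

- The covariates are non-random, with $|X_{ij}|\le A$.
- The random effect $b_i\in\mathbb R^q$ is an intercept ($q=1$, $b_{i2}=0$) or an intercept and a slope ($q=2$). These are the two cases fitted in [11].
- The process $\zeta_i(t)=\int_{-\infty}^te^{-\lambda(t-s)}dL_i(s)$ is driven by a two-sided Lévy process $L_i$, into which the scale parameter is absorbed.
- The $b_i$, $L_i$, $\epsilon_{ij}$ are mutually independent copies of centered $b$, $L$, $\epsilon$.
- Only the first $D_i\ge1$ responses are observed. Individuals are independent, and $P(D_i=j\mid b_i,L_i,\epsilon_i)=\pi_{ij}(Y_{i1},\dots,Y_{ij})$. The $\pi_{ij}$ are unknown measurable functions with $\sum_j\pi_{ij}\equiv1$ and $\pi_{in_i}\ge1/A$.

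The parameter $\eta$ consists of $\theta=(\beta,\lambda)$ and the laws of $b$, $L(1)$, $\epsilon$. Write $\varphi_b$, $e^{\psi}$, $\varphi_\epsilon$ for their characteristic functions. Let $\mathcal P$ be the set of $\eta$ with $|\beta|\le A$, $1/A\le\lambda\le A$, $\operatorname{Var}L(1)\ge1/A$, and
$$Ee^{|b|/A}\vee Ee^{|L(1)|/A}\vee Ee^{|\epsilon|/A}\le A,\qquad |\varphi_\epsilon(x)|\le Ae^{-|x|^\kappa/A}.$$
We use two subclasses.

- $\mathcal P_{\rm reg}$: the functions $\varphi_b,\varphi_\epsilon$ have no real zeros, and the derivatives of order $k\ge1$ of their logarithms are bounded by $A_k(1+|x|)^{A_k}$, for a fixed sequence $(A_k)$. Nothing more is required of $L$.
- $\mathcal P_{\rm sd}$: the three laws are self-decomposable. A characteristic function $\varphi$ is self-decomposable if $\varphi(u)/\varphi(ru)$ is a characteristic function for each $r\in(0,1)$.

Self-decomposability is an infinite-dimensional shape constraint. On $\mathbb R$ it says that the Lévy density times $|z|$ decreases away from zero [16, Corollary 15.11]. It holds for Gaussian laws and for all univariate generalized hyperbolic laws [9], including the variance-gamma law simulated in [11].

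The *state* of individual $i$ is $\xi_i=\big((U_i(t_{ik}),\zeta_i(t_{ik}))_{k\le n_i},\,b_{i2}\big)$. Let $f_{ij}(\cdot;\eta)$ be the density of the first $j$ responses. The best predictor after $j$ visits is
$$m_{ij}(y;\eta)=E_\eta[\xi_i\mid (Y_{i1},\dots,Y_{ij})=y].$$
For estimators $\hat m_{ij}$, we consider
$$\mathcal R_k=E\Big[\frac1N\sum_{i=1}^N\sum_{j=1}^{n_i}\int|\hat m_{ij}(y)-m_{ij}(y;\eta)|^kf_{ij}(y;\eta)\,dy\Big],\qquad k=1,2 .$$
Thus $\mathcal R_2$ is the *regret*: the excess mean squared error, for new individuals with the same designs, over an oracle who knows $\eta$. Our main objective is to prove that $\mathcal R_2\le(\log N)^C/N$ is attainable on $\mathcal P_{\rm sd}$.

### 1.3. Outline

Section 2 derives the prediction formula. Section 3 states and proves the main result, Theorem 3.2. Section 4 gives lower bounds and checks the identifiability assumption.

### 1.4. Comments on earlier work

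With Gaussian noise, Tweedie's formula [7] expresses the posterior mean through the marginal density. Jiang and Zhang [12] used it to bound regret by Hellinger distance and obtained a nearly parametric rate. We follow their overall strategy. It was extended to heteroscedastic vectors in [17] and sharpened by polynomial approximation in [6]. See [14] for panel forecasting with Gaussian shocks, [5] for approximately Gaussian noise, and [15, 19] for Tweedie formulas with other known noise laws.

For unknown noise, the closest result is that of Ignatiadis et al. [10]. They use $K$ conditionally i.i.d. replicates, allow the noise law to vary between units, and compete with oracles built from $K-1$ replicates. None of these results covers system noise with an unknown law.

Removing independent components by differentiating a cumulant function is classical [13]. Bonhomme and Robin [4] integrate such derivatives along rays to estimate the laws of finitely many scalar factors. Our system noise is a continuum of factors whose loadings cannot be separated linearly from those of the errors; Step 3 of Section 2.2 deals with this. Estimation of the Lévy measure of a moving average is studied in [3]. The operators in Lemma 3.6(c) and (d) are of the kind used in Stein's method for self-decomposable laws [1].

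### 1.5. Basic notation

Let $N\ge3$ and $\ell=\log N$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $A$, $\kappa$, $(A_k)$, $\dim\beta$ and the constant $\chi$ below. We write
$$a\preceq a'\quad\text{if}\quad a\le\ell^{C}(a'+1/N).$$
Further, $\mathcal Fg(u)=\int e^{\mathrm iu\cdot y}g(y)\,dy$ and $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. The derivative along a vector $v$ is $\partial_v$, and $\mathbf e_j$ is the $j$th unit vector.

## 2. A distribution-free prediction formula

### 2.1. Statement

We consider one individual, drop the index $i$, and subtract the fixed effects from $Y\in\mathbb R^n$. Let $\varphi$ be the characteristic function of $Y$, and put $K=\log\varphi$, $K_b=\log\varphi_b$, $K_\epsilon=\log\varphi_\epsilon$. We have $\int_0^t\zeta=\int G(t,s)\,dL(s)$, where
$$\lambda G(t,s)=\begin{cases}e^{\lambda s}(1-e^{-\lambda t}),&s\le0,\\ (1-e^{-\lambda(t-s)})_+,&s>0.\end{cases}$$
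Put $G_s=(G(t_j,s))_{j\le n}$ and $t_{-1}=-\infty$, and let $Z$ be the $n\times q$ design matrix of $b$. Then
$$K(u)=K_b(Z^\top u)+\sum_{j=1}^nK_\epsilon(u_j)+\sum_{l=0}^nF_l(u),\qquad F_l(u)=\int_{t_{l-1}}^{t_l}\psi(u\cdot G_s)\,ds.\tag{2.1}$$
For a random variable $\xi$, define $\Lambda_\xi(u)=E[\xi e^{\mathrm iu\cdot Y}]/\varphi(u)$. If $Y$ has density $f$, then $\varphi\Lambda_\xi$ is the Fourier transform of $E[\xi\mid Y=y]f(y)$.

**Theorem 2.1.** *Let $\xi$ be a coordinate of the state. There are finitely many complex measures $\mu_{\alpha\gamma}$ on $[0,1]$, indexed by multi-indices with $|\gamma|\ge2$, such that*
$$\Lambda_\xi(u)=\sum_{\alpha,\gamma}u^\alpha\int_{[0,1]}(\partial^\gamma K)(ru)\,\mu_{\alpha\gamma}(dr).\tag{2.2}$$
*This holds for all centered $b,L(1),\epsilon$ with moments of every order, on every ball about the origin where $\varphi\ne0$. The measures depend on the schedule and on $\lambda$, but not on the three laws. The orders $|\alpha|,|\gamma|$ and the total variations are bounded in terms of $A$.*

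The formula uses $\varphi$ only along the segment from $0$ to $u$. This is why no deconvolution penalty will appear.

### 2.2. Proof of Theorem 2.1

Let $\mathcal M$ be the class of quantities that can be written as the right-hand side of (2.2), with measures as in the statement. It contains $\partial^\gamma K$ for $|\gamma|\ge2$. It is closed under linear combinations, multiplication by $u_j$, differentiation, and averaging $\Gamma\mapsto\int\Gamma(ru)\mu(dr)$. The last operation includes evaluation at $0$.

All coefficients below depend only on the schedule and $\lambda$. They can be chosen bounded, because these arguments range over a compact set and each nondegeneracy we use is an open condition.

**Step 1: cumulants.** Let $\mathbf c$ be the coefficient vector of the divided difference of order $q$ at $t_1,\dots,t_{q+1}$, so that $Z^\top\mathbf c=0$. For $s<t_1$, the function $G(\cdot,s)$ is strictly increasing and strictly concave on $[t_1,\infty)$. Hence $\mathbf c\cdot G_s$ and the first coordinate $\mathbf c_1$ have opposite signs. By (2.1),
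$$\begin{aligned}
\partial_{\mathbf c}\partial_1^{m-2}\partial_2K(0)&=\psi^{(m)}(0)\int_{-\infty}^{t_1}(\mathbf c\cdot G_s)G(t_1,s)^{m-2}G(t_2,s)\,ds&&(m\ge3),\\
\partial_{\mathbf c}\partial_1^{m-1}K(0)&=\mathbf c_1K_\epsilon^{(m)}(0)+\psi^{(m)}(0)\int_{-\infty}^{t_1}(\mathbf c\cdot G_s)G(t_1,s)^{m-1}ds&&(m\ge2),\\
\partial_{\mathbf c}^2K(0)&=|\mathbf c|^2K_\epsilon''(0)+\psi''(0)\int(\mathbf c\cdot G_s)^2ds .
\end{aligned}$$
For $m\ge3$, the first two equations form a nonsingular triangular system. For $m=2$, the last two form a nonsingular system, since the coefficients have opposite signs in one and equal signs in the other. Thus $\psi^{(m)}(0),K_\epsilon^{(m)}(0)\in\mathcal M$ for $m\ge2$. Both vanish for $m=1$.

Let $\Gamma\in\{\psi,K_\epsilon\}$, and let $x$ be a linear form in $u$. The identity $\Gamma^{(m)}(x)=\Gamma^{(m)}(0)+x\int_0^1\Gamma^{(m+1)}(rx)\,dr$ now gives
$$\Gamma^{(m+1)}(x)\in\mathcal M\ \Longrightarrow\ \Gamma^{(m)}(x)\in\mathcal M\qquad(m\ge1).\tag{2.3}$$

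**Step 2: isolating one interval.** For $1\le l\le n-1$, put
$$\mathbf 1_l=(1_{j\ge l})_j,\qquad \mathbf d_l=(e^{-\lambda t_j}1_{j\ge l})_j,\qquad E_l=\operatorname{span}(\mathbf 1_l,\mathbf d_l).$$
On $[t_{l-1},t_l]$ we have $\lambda G_s=\mathbf 1_l-e^{\lambda s}\mathbf d_l$. Fix such an $l$. Each term of (2.1) other than $F_l$ depends only on the projection of $u$ onto one of the following subspaces, none of which contains $\mathbf d_l$.

- The lines $\mathbb R\mathbf e_j$, which also account for $F_n$. The vector $\mathbf d_l$ has at least two nonzero entries.
- The line $\mathbb RG_0$, for $F_0$. The last two entries of $G_0$ are positive and increasing, while those of $\mathbf d_l$ are positive and decreasing.
- The column space of $Z$. The vector $\mathbf d_1$ samples a strictly decreasing, strictly convex function at $n\ge q+1$ points, and $\mathbf d_l$ is not monotone for $l\ge2$.
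- The planes $E_{l'}$ with $l'\ne l$. For $l'>l$, compare the $l$th coordinates. For $l'<l$, an element of $E_{l'}$ agreeing with $\mathbf d_l$ in the last two coordinates must be $\mathbf d_{l'}\neq\mathbf d_l$.

For each of these subspaces, choose an orthogonal vector $v$ with $v\cdot(G_{t_l}-G_{t_{l-1}})=1$. Call these vectors $v_1,\dots,v_k$. Change variables by
$$w=\frac{e^{\lambda s}-e^{\lambda t_{l-1}}}{e^{\lambda t_l}-e^{\lambda t_{l-1}}},\qquad G_s=G_{t_{l-1}}+w\,(G_{t_l}-G_{t_{l-1}}).$$
Each $v_j\cdot G_s$ equals $w$ plus a constant. Choose also $v_0\perp\mathbf 1_l$, scaled so that $v_0\cdot G_s=dw/ds$. With $x=u\cdot G_{t_{l-1}}$, $y=u\cdot G_{t_l}$ and $z=y-x$, we obtain
$$J:=\partial_{v_0}\partial_{v_1}\cdots\partial_{v_k}K=\int_0^1P(w)\,\psi^{(k+1)}(x+wz)\,dw\in\mathcal M,$$
where $P$ is a monic polynomial of degree $k$.

**Step 3: removing the weight $P$.** Integrating by parts $k$ times gives
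$$z^kJ=\sum_{j=1}^k(-1)^{k-j}z^{j-1}\big[P^{(k-j)}(1)\psi^{(j)}(y)-P^{(k-j)}(0)\psi^{(j)}(x)\big]+(-1)^kk!\,I,\tag{2.4}$$
where $I=\int_0^1\psi'(x+wz)\,dw$ satisfies $zI=\psi(y)-\psi(x)$. The forms $x,y$ are linearly independent, so $\partial_x,\partial_y$ are realized by directional derivatives in $u$.

Multiply (2.4) by $z$ and apply $\prod_{j=1}^k(j-z\partial_y)$. This annihilates $z^j\psi^{(j)}(x)$ for $1\le j\le k$ and multiplies $\psi(x)$ by $k!$. The terms involving $\psi$ at $y$ become polynomials in $x$ of degree at most $2k$, with coefficients depending on $y$. Therefore
$$\partial_x^{2k+1}\prod_{j=1}^k(j-z\partial_y)\,\big[z^{k+1}J\big]=(-1)^{k+1}(k!)^2\,\psi^{(2k+1)}(x).$$
In the same way, $\partial_y^{2k+1}\prod_{j=1}^k(j+z\partial_x)$ extracts $\psi^{(2k+1)}(y)$.

By (2.3), $\psi^{(j)}(x)$ and $\psi^{(j)}(y)$ lie in $\mathcal M$ for $1\le j\le2k+1$. Returning to (2.4), we find $I\in\mathcal M$, that is,
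$$\int_{t_{l-1}}^{t_l}e^{\lambda s}\psi'(u\cdot G_s)\,ds\in\mathcal M\qquad(1\le l\le n-1).\tag{2.5}$$
We have also obtained $\psi'(u\cdot G_0),\psi'(u\cdot G_{t_{n-1}})\in\mathcal M$. On the intervals $l=0$ and $l=n$, the vector $G_s$ is a multiple of $G_0$ and of $G_{t_{n-1}}$ respectively, with a factor in $[0,1]$. Averaging gives, for every integrable function $a$,
$$\int_{t_{l-1}}^{t_l}a(s)\psi'(u\cdot G_s)\,ds\in\mathcal M\qquad(l=0,n).\tag{2.6}$$

**Step 4: the measurement error.** Fix $j$. Since $n\ge q+1$, the vector $\mathbf e_j$ is not in the column space of $Z$. Nor is it parallel to any of $\mathbf 1_1,\dots,\mathbf 1_{n-1}$. We may therefore choose $n+1$ vectors with $j$th coordinate equal to one: $\mathbf e_j$ itself, one orthogonal to the columns of $Z$, and one orthogonal to each $\mathbf 1_l$. The product $Q$ of the corresponding derivatives satisfies
$$QK=K_\epsilon^{(n+1)}(u_j)+\sum_{l=0}^nQF_l .$$
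If $v\perp\mathbf 1_l$, then $\partial_vF_l$ is a multiple of (2.5). Together with (2.6), this shows that every $QF_l$ is in $\mathcal M$. By (2.3), $K_\epsilon'(u_j)\in\mathcal M$.

**Step 5: the state.** We have
$$\Lambda_{Y_j}=-\mathrm i\,\partial_jK,\qquad\Lambda_{\epsilon_j}=-\mathrm iK_\epsilon'(u_j),\qquad\Lambda_{\int a\,dL}=-\mathrm i\int a(s)\psi'(u\cdot G_s)\,ds .$$
The first is in $\mathcal M$ because $\partial_jK(u)=\sum_lu_l\int_0^1\partial_l\partial_jK(ru)\,dr$. This settles $U(t_j)=Y_j-\epsilon_j$. The variable $\zeta(t_j)=e^{-\lambda t_j}\int_{-\infty}^{t_j}e^{\lambda s}dL(s)$ is covered by (2.5) and (2.6).

Finally, for $t\ge t_j$,
$$U(t)=U(t_j)+(t-t_j)b_2+\frac{1-e^{-\lambda(t-t_j)}}{\lambda}\zeta(t_j)+\int_{t_j}^tG(t,s)\,dL(s).\tag{2.7}$$
Taking $j=n-1$ and $t=t_n$, and using (2.6), we get $\Lambda_{b_2}\in\mathcal M$. ∎

## 3. Nonparametric likelihood analysis

### 3.1. Construction and asymptotics

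As in [11], we require that the first two moments identify $\theta$. Let $X_i$ be the covariate matrix and $\Sigma_i(\eta)$ the covariance matrix of all planned responses of individual $i$.

**Assumption 3.1.** There is $\chi>0$ such that, for all $\eta,\tilde\eta\in\mathcal P$,
$$\frac1N\sum_{i=1}^N\Big(|X_i(\tilde\beta-\beta)|^2+|\Sigma_i(\tilde\eta)-\Sigma_i(\eta)|^2\Big)\ge\chi|\tilde\theta-\theta|^2 .$$

For $\mathcal Q\subset\mathcal P$, let $\hat\eta\in\mathcal Q$ be any estimator that maximizes
$$\mathbb H_N(\eta)=\sum_{i=1}^N\log f_{iD_i}(Y_{i1},\dots,Y_{iD_i};\eta)$$
over $\mathcal Q$ to within $1$. Let $\hat m_{ij}$ be $m_{ij}(\cdot;\hat\eta)$ with each coordinate truncated to $[-\ell^2,\ell^2]$, and set it to zero where the fitted density vanishes. The construction does not use the dropout mechanism.

For $\eta\in\mathcal P_{\rm reg}$, let $\omega_\eta(R)$ be the supremum of $|\varphi(u)|/|\varphi(ru)|$ over all schedules, $|u|\le R$ and $r\in[0,1]$.

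**Theorem 3.2.** *Let Assumption 3.1 hold, and let the true $\eta$ belong to $\mathcal Q$. Then $E|\hat\theta-\theta|^2\le(\log N)^C/N$. Moreover, the following hold uniformly in $\eta$, the designs and the dropout mechanisms.*

1. *For any $\mathcal Q\subset\mathcal P$, we have $\mathcal R_1\to0$.*
2. *If $\mathcal Q\subset\mathcal P_{\rm reg}$, then*
$$\mathcal R_1\le\omega_\eta\big(C(\log N)^{1/\kappa}\big)\frac{(\log N)^C}{\sqrt N}.$$
3. *If $\mathcal Q\subset\mathcal P_{\rm sd}$, then*
$$\mathcal R_2\le\frac{(\log N)^C}{N}.$$

**Remark 3.3 (Forecasting).** By (2.7), the best forecast of $U(t)$ after $j$ visits is a linear combination of coordinates of $m_{ij}$, with bounded coefficients that are Lipschitz in $\lambda$. The same is true of the slope $b_2+\zeta(t)$. Hence all three bounds extend to the plug-in forecasts of $X(t)^\top\beta+U(t)$ and of the slope, for bounded $X(t)$ and bounded horizons.

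**Remark 3.4 (Size of $\omega_\eta$).** A self-decomposable component contributes a factor at most one to $\omega_\eta$. Adding a compound Poisson process to $L$ costs a polynomial factor, because the real part of its exponent is $O(1\wedge x^2)$. Adding to $b$ or $\epsilon$ an independent variable with an atom of mass above $1/2$ costs a constant factor; this allows multimodal laws. In all these cases, part 2 gives $\mathcal R_1=O((\log N)^C/\sqrt N)$ with $C$ depending on $\eta$.

Suppose instead that $b,\epsilon$ are infinitely divisible and $\kappa=2$, as for Gaussian errors. The jump part of $\operatorname{Re}K(u)$ is nonpositive and $o(|u|^2)$, so $\log\omega_\eta(R)=o(R^2)$. Thus $\mathcal R_1\le N^{-1/2+o(1)}$ for *every* driving process allowed in $\mathcal P$.

### 3.2. Proof of Theorem 3.2

The proof has three stages.

- The fitted marginal densities converge at a nearly parametric Hellinger rate.
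- Theorem 2.1 writes the prediction error as a combination of a few operators applied to the density error.
- Each operator is bounded: in a supremum norm for part 2, and in a Hellinger-type functional for part 3.

#### 3.2.1. Preliminaries

On $\mathcal P$, the state and $Y$ have uniformly bounded exponential moments of some fixed order. Indeed, $\log E\exp(\int a\,dL)\le C\int a^2$ when $\sup|a|$ is small.

Consider a centered infinitely divisible vector with such a moment bound. The Lévy–Khintchine formula for its moment generating function [16, Theorem 25.17] bounds its Gaussian covariance and the integral $\int|x|^2e^{c|x|}\nu(dx)$ against its Lévy measure. Each derivative of order at least two of its cumulant function is therefore the Fourier transform of a measure with a bounded exponential moment.

Call $g$ *tame* if $|g(y)|\le Ce^{-|y|^c}$ and $|\mathcal Fg(u)|\le Ce^{-|u|^c}$. Tameness is preserved by convolution with measures having a bounded exponential moment, and by integrating out coordinates. It is also preserved by differentiation and by multiplication by $y_l$. For these two, apply to $g$ and to $\mathcal Fg$ the bound
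$$|\partial_lg(y)|\le2\delta^{-1}\sup_{|y'-y|\le1}|g(y')|+\delta\|\partial_l^2g\|_\infty\qquad(0<\delta\le1).$$
Splitting the integral at $|y|=\ell^C$ shows that $\|g\|_1\preceq\|g\|_\infty$ whenever $|g(y)|\le\ell^Ce^{-|y|^c}$. We use this repeatedly for remainders.

The error density $p_\epsilon$ is uniformly Lipschitz, so $p_\epsilon(x)^2\le C\int_{x-1}^{x+1}p_\epsilon$. Thus $p=p_\epsilon^{\otimes n}$ is tame. By convolution, so are $f_{ij}$ and $m_{ij}f_{ij}$.

#### 3.2.2. Hellinger rate

The functions $\varphi_b,\varphi_\epsilon,\psi''$ are holomorphic and uniformly bounded in a fixed strip. On a real ball of radius $\ell^C$, they are determined to within $CN^{-4}$ by their Taylor coefficients up to order $C\ell$ at $\ell^{C}$ points, rounded to precision $N^{-C}$. Round $\theta$ in the same way.

By (2.1) and Fourier inversion, this partitions $\mathcal Q$ into at most $\exp(\ell^C)$ cells. Within a cell, every $f_{ij}$ varies by at most $r(y)=C\min(N^{-3},e^{-|y|^c})$, and $\|r\|_1\le CN^{-2}$.

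Choose $\eta_k$ in cell $k$, and put $h_{ik}=h(f_{in_i}(\cdot;\eta_k),f_{in_i}(\cdot;\eta))$. Since $\sum_j\int\pi_{ij}f_{ij}=1$ for every parameter value and $\pi_{in_i}\ge1/A$,
$$E\bigg[\Big(\frac{f_{iD_i}(\cdot;\eta_k)+r}{f_{iD_i}(\cdot;\eta)}\Big)^{1/2}\bigg]\le\sum_j\int\pi_{ij}\sqrt{f_{ij}(\cdot;\eta_k)f_{ij}(\cdot;\eta)}+\frac CN\le1-\frac{h_{ik}^2}{2A}+\frac CN .$$
If $\hat\eta$ lies in cell $k$, the product of these ratios over $i$ is at least $e^{-1}$. By Markov's inequality, this has probability at most $C\exp(-\sum_ih_{ik}^2/(2A))$. Now sum over the cells with $\sum_ih_{ik}^2\ge\ell^{C'}$, for $C'$ large. With $h_i=h(f_{in_i}(\cdot;\hat\eta),f_{in_i}(\cdot;\eta))$, we obtain $E[N^{-1}\sum_ih_i^2]\preceq0$.

By the Cauchy–Schwarz inequality, the fitted and true moments of $Y_i$ of order at most two differ by at most $Ch_i$. Assumption 3.1 then yields
$$E\Big[\frac1N\sum_i\big(h_i+|\hat\theta-\theta|\big)^2\Big]\preceq0 .\tag{3.1}$$

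#### 3.2.3. Proof of parts 1 and 2

The remaining estimates are deterministic. Fix one design, one coordinate $\xi$ of the state, and $\tilde\eta\in\mathcal Q$ in the role of $\hat\eta$. Subtract the true fixed effects from $Y$ under both parameters. Write $f$, $m$ and $M=mf$ for the density, the predictor and their product when all $n$ visits are used. Tildes refer to $\tilde\eta$. Put
$$d=h(f,\tilde f)+|\tilde\theta-\theta| .$$
If $\bar m$ is the truncation of $\tilde m$, then
$$(\bar m-m)f=(\tilde M-M)-\bar m(\tilde f-f)+(\bar m-\tilde m)\tilde f .\tag{3.2}$$
By Jensen's inequality and the exponential moment bound, the last term has $L^1$ norm at most $C/N$. Hence
$$\int|\bar m-m|f\le\|\tilde M-M\|_1+2\ell^2d+C/N .\tag{3.3}$$
After $j<n$ visits, $f$ and $M$ are replaced by their marginals, so the same bound holds.

*Part 1.* The designs and $\mathcal P$ form compact sets, with weak convergence for the laws. The Fourier transforms of $f$ and $M$ depend continuously on them at each point. By tameness, $f$ and $M$ depend continuously on them in $L^1$.

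If $d=0$, Theorem 2.1 gives $\mathcal F\tilde M=\mathcal FM$ near the origin, and hence everywhere by analyticity. Compactness then gives, for each $\delta>0$, a constant $C_\delta$ with $\|\tilde M-M\|_1\le\delta+C_\delta d$. Part 1 follows from (3.1) and (3.3).

*An intermediate parameter.* Let $\eta^\circ$ combine the true $\theta$ with the three laws of $\tilde\eta$. It lies in $\mathcal P_{\rm reg}$ or $\mathcal P_{\rm sd}$ whenever $\tilde\eta$ does. Construct both models from the same $b,L,\epsilon$, and put $S=Y-\epsilon$. The $\lambda$-derivatives of the integration kernels are bounded by $Ce^{-c|s|}$, so
$$E|\tilde S-S^\circ|^4+E|\tilde\xi-\xi^\circ|^4\le C|\tilde\theta-\theta|^4 .\tag{3.4}$$

In both subclasses, $\varphi$ and $\varphi^\circ$ have no real zeros. With $\Delta=K^\circ-K$ and any smooth $\Gamma$, direct calculation gives
$$\varphi\,\partial_l\Delta=(\partial_l-\partial_lK^\circ)(\varphi^\circ-\varphi),\qquad\varphi\,\partial_l\Gamma=(\partial_l-\partial_lK)(\varphi\Gamma).\tag{3.5}$$
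Since $\eta$ and $\eta^\circ$ share $\lambda$, Theorem 2.1 applies to both with the same measures. Thus
$$\mathcal F(M^\circ-M)=\Lambda_\xi^\circ\,(\varphi^\circ-\varphi)+\sum_{\alpha,\gamma}u^\alpha\int\frac{\varphi(u)}{\varphi(ru)}\,(\varphi\,\partial^\gamma\Delta)(ru)\,\mu_{\alpha\gamma}(dr).\tag{3.6}$$

*Part 2.* Both $|\mathcal FM|$ and $|\mathcal F\tilde M|$ are bounded by $Ce^{-|u|^\kappa/A}$. Choose $R=C\ell^{1/\kappa}$ so that this bound has integral at most $C/N$ over $|u|>R$.

On $|u|\le R$, (3.4) and the Cauchy–Schwarz inequality give $|\mathcal F(\tilde M-M^\circ)|\preceq d$ and $|\partial^\gamma(\varphi^\circ-\varphi)|\preceq d$ for each fixed $\gamma$. The derivatives of $K,K^\circ$ and the function $\Lambda^\circ_\xi$ grow at most polynomially. Repeated use of (3.5) therefore gives $|\varphi\,\partial^\gamma\Delta|\preceq d$ on this ball.

Now (3.6) and Fourier inversion bound $\|\tilde M-M\|_\infty$, and hence $\|\tilde M-M\|_1$, by $\omega_\eta(R)\ell^C(d+1/N)$. Part 2 follows from (3.1) and (3.3).

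#### 3.2.4. Operator bounds in the self-decomposable case

The rate $1/N$ requires a weighted estimate. For $f\ge0$ and complex-valued $g$, put
$$H(g\mid f)=\int\frac{|g|^2}{f+|g|}.$$
The integrand is jointly convex and positively homogeneous in $(g,f)$. We use the following properties.

- **(H1)** $H$ is convex in $g$, increasing in $|g|$, and at most $\|g\|_1\wedge\int|g|^2/f$. Also $H(ag\mid f)\le(1\vee|a|^2)H(g\mid f)$, so $H(g_1+g_2\mid f)\le2H(g_1\mid f)+2H(g_2\mid f)$.
- **(H2)** $H(\int g_s\,d\mu\mid\int f_s\,d\mu)\le\int H(g_s\mid f_s)\,d\mu$ for positive $\mu$. Likewise, integrating out coordinates does not increase $H$.
- **(H3)** If $f'\le af+r$ with $a\ge1$ and $r\ge0$, then $H(g\mid f)\le2aH(g\mid f')+2\|r\|_1$.
- **(H4)** For densities with $h=h(f,f')$, we have $h^2/2\le H(f'-f\mid f)\le4h^2$ and $H(g\mid f)\le4H(g\mid f')+4h^2$.

For (H3), compare the integrands where $f'\le2af$. Elsewhere $f'\le2r$, and $|g|\le|g|^2/(f'+|g|)+f'$. The first part of (H4) is a pointwise comparison. The second follows from (H3) and $f'\le2f+2(\sqrt{f'}-\sqrt f)^2$.

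**Lemma 3.5.** *Let $g$ be tame, $\eta\in\mathcal P_{\rm sd}$, and $\varrho=\ell^{-C_0}$ for a sufficiently large constant $C_0$.*

1. *There is a signed measure $\tau$ on $[-\varrho,\varrho]$, of total variation at most $\ell^C$, such that $\sup_y|\partial_lg(y)-\int g(y+z\mathbf e_l)\,\tau(dz)|\preceq0$.*
2. *For $|z|\le2\varrho$, we have $p(y+z)\le Cp(y)+C/N$. The same holds for $f$.*

*Proof.* Truncate $\mathcal Fg$ at a radius $R=\ell^C$ chosen so that $g$ and $\nabla g$ change by at most $C/N$. The $k$th directional derivatives of the truncated function are bounded by $CR^k$. On a segment of half-length $1/R$, it therefore differs from its central Taylor polynomial $P$ of degree $D=\lceil\ell\rceil$ by at most $C/(D+1)!\le C/N$.

Bernstein's inequality states that $|P'(0)|\le(D/\varrho)\sup_{[-\varrho,\varrho]}|P|$ for polynomials of degree at most $D$. By the Hahn–Banach theorem, $P'(0)=\int P\,d\tau$ for all such $P$, with a single measure $\tau$ of total variation at most $D/\varrho$. This proves the first claim.

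Every self-decomposable law on $\mathbb R$ is unimodal [20]. Suppose $x$ lies at or to the right of a mode of $p_\epsilon$; the other side is symmetric. The polynomial approximating $p_\epsilon$ around $x$ is then bounded by $p_\epsilon(x)+C/N$ on $[x,x+1/R]$. By the extremal property of the Chebyshev polynomial $T_D$, this bound grows by at most the factor $T_D(1+2/D^2)\le\cosh2$ within distance $1/(RD^2)$ of the interval.

Thus $p_\epsilon(x+z)\le Cp_\epsilon(x)+C/N$ for $|z|\le1/(RD^2)$. Taking products gives the claim for $p$, and convolution gives it for $f$. ∎

By Lemma 3.5(2) and (H3), every integrable $g$ satisfies
$$H(g(\cdot-z)\mid f)\preceq H(g\mid f)\qquad(|z|\le\varrho).\tag{3.7}$$

**Lemma 3.6.** *Let $\eta\in\mathcal P_{\rm sd}$ and let $g$ be tame. Then $H(g_1\mid f)\preceq H(g\mid f)$ in each of the following cases:*

- (a) $g_1=y_lg$;
- (b) $g_1=\partial_lg$;
- (c) $\mathcal Fg_1=\Lambda_\xi\,\mathcal Fg$, *where $\xi$ is a coordinate of the state or of $Y$;*
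- (d) $\mathcal Fg_1(u)=\mathcal Fg(ru)\,\varphi(u)/\varphi(ru)$, *where $r\in[0,1]$.*

*In cases (a)–(c), $g_1$ is tame.*

*Proof.* For (a), split at $|y|=\ell^C$ and use (H1). For (b), combine Lemma 3.5(1), (3.7) and (H1).

(c) Self-decomposable laws are infinitely divisible, so $(\xi,Y)$ is a centered infinitely divisible vector. Let $\nu(dx,dz)$ be its Lévy measure, and let $v$ be the covariance between $\xi$ and $Y$ in its Gaussian part. Then $\Lambda_\xi(u)=\mathrm iv\cdot u+\int x(e^{\mathrm iu\cdot z}-1)\,\nu(dx,dz)$, and hence
$$g_1(y)=-v\cdot\nabla g(y)+\int x\,\{g(y-z)-g(y)\}\,\nu(dx,dz).$$
The integrand equals $-x\int_0^1z\cdot\nabla g(y-sz)\,ds$, which shows that $g_1$ is tame. It also shows that the Gaussian term and the region $|(x,z)|\le\varrho$ are controlled by (b), (3.7) and (H1).

Restrict $\nu$ to $|(x,z)|>\varrho$, and let $\nu_1$ be the $z$-marginal of this restriction. Its mass is at most $C\varrho^{-2}$. The region $|x|>\ell^2$ contributes at most $C/N$ to $g_1$ in $L^1$. The rest of the large-jump integral is bounded in modulus by $\ell^C(|g|*\nu_1+|g|)$. By (H2),
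$$H(|g|*\nu_1\mid f*\nu_1)\le C\varrho^{-2}H(g\mid f).$$

It remains to replace $f*\nu_1$ by $f$. Write $Y$ as a compound Poisson variable with intensity $\nu_1$ plus an independent remainder, and let $J$ be the number of Poisson terms. Conditioning on $J$ gives
$$(f*\nu_1)(y)\,dy=E[J;\,Y\in dy].$$
Hence $f*\nu_1\le af+r$ with $\|r\|_1=E[J;J>a]$. This is at most $C/N$ for a suitable $a=\ell^C$, and (H3) completes the proof of (c).

(d) For a self-decomposable law, $\varphi(u)/\varphi(ru)$ is infinitely divisible [16, Proposition 15.5]. In particular, $\psi(x)-\psi(rx)$ is the exponent of a centered Lévy process. By (2.1), $Y$ is self-decomposable: it has the law of $rY+V_r$, with $V_r$ independent of $Y$. For $r>0$,
$$g_1(y)=E\big[r^{-n}g((y-V_r)/r)\big],\qquad f(y)=E\big[r^{-n}f((y-V_r)/r)\big].$$
Now (H2) gives $H(g_1\mid f)\le H(g\mid f)$. For $r=0$, we have $g_1=f\int g$, and (H2) applies again. ∎

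#### 3.2.5. Proof of part 3

We first compare $\tilde\eta$ with $\eta^\circ$. Let $p$ now be their common error density on $\mathbb R^n$. We claim that
$$H(p(\cdot-z)-p\mid p)\preceq|z|^2\qquad(z\in\mathbb R^n).\tag{3.8}$$
For $|z|>\varrho$, this holds because the left-hand side is at most $2$. For $|z|\le\varrho$, the two parts of Lemma 3.5 give $|\nabla p(y-z)|\le\ell^C(p(y)+1/N)$. Hence $|p(\cdot-z)-p|\le\ell^C|z|\,p+r$ with $\|r\|_1\preceq0$, and (H1) proves (3.8).

We have $f^\circ=E\,p(\cdot-S^\circ)$ and
$$\tilde M-M^\circ=E\big[\tilde\xi\,\{p(\cdot-\tilde S)-p(\cdot-S^\circ)\}+(\tilde\xi-\xi^\circ)\,p(\cdot-S^\circ)\big].$$
Apply (H1), (H2), (3.8) and (3.4), and then repeat the argument with $\xi\equiv1$. This gives
$$H(\tilde M-M^\circ\mid f^\circ)+H(\tilde f-f^\circ\mid f^\circ)\preceq|\tilde\theta-\theta|^2 .\tag{3.9}$$
By (H4) and the triangle inequality, $h^2(f,f^\circ)\preceq d^2$. Again by (H4), the statements $H(g\mid f)\preceq d^2$ and $H(g\mid f^\circ)\preceq d^2$ are equivalent. Call $\mathcal Fg$ *small* when they hold. In particular, $\varphi^\circ-\varphi$ is small.

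Apply Lemma 3.6(a)–(c) under $\eta$ and under $\eta^\circ$. For transforms of tame functions, smallness is preserved by $\partial_l$, and by multiplication by $u_l$, $\partial_lK=\mathrm i\Lambda_{Y_l}$, $\partial_lK^\circ$ or $\Lambda^\circ_\xi$. Thus the first term of (3.6) is small. By (3.5), so is each $\varphi\,\partial^\gamma\Delta$.

Lemma 3.6(d) now shows that $\varphi(u)(\partial^\gamma\Delta)(ru)$ is small, uniformly in $r$. Since $|\gamma|\ge2$, it is the transform of $f$ convolved with a measure having a bounded exponential moment. This convolution is tame uniformly in $r$. We may therefore multiply by $u^\alpha$ and, by (H1), integrate against $\mu_{\alpha\gamma}$. So all of (3.6) is small, and (3.9) gives
$$H(\tilde M-M\mid f)\preceq d^2 .$$
By (H2), this bound passes to the marginals on the first $j$ visits.

For each $j$, (3.2) and (H4) give $H((\bar m-m)f\mid f)\preceq d^2$. On $\{|m|\le\ell^2\}$ we have $|\bar m-m|\le2\ell^2$, and elsewhere $|\bar m-m|\le2|m|$. Hence
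$$\int|\bar m-m|^2f\le(1+2\ell^2)\,H((\bar m-m)f\mid f)+4\int_{|m|>\ell^2}m^2f\preceq d^2 .$$
Sum over $j$ and the coordinates of the state, average over $i$, and apply (3.1). ∎

## 4. Remarks on optimality and on the assumptions

**Proposition 4.1.** *Let $A$ be sufficiently large.*

1. *Every predictor satisfies $\sup_{\mathcal P_{\rm sd}}\mathcal R_k\ge cN^{-k/2}$ for $k=1,2$.*
2. *For large $N$, every estimator of the law of $L(1)$ has worst-case expected $1$-Wasserstein error at least $c(\log N)^{-12}$ on $\mathcal P_{\rm sd}$.*
3. *Let $\eta\in\mathcal P$, and suppose that $b,L(1),\epsilon$ are not all Gaussian, where degenerate Gaussian laws count as Gaussian. Then $\mathcal R_2\ge c_\eta>0$ for every predictor that is affine in $y$.*

Part 3 applies in particular to the linear predictor obtained from the Gaussian quasi-likelihood fit.

*Proof.* (1) Take all components Gaussian, with error variance $s\in\{1,1+N^{-1/2}\}$. The two samples have bounded Kullback–Leibler divergence.

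The covariance matrix $V$ of $(U(t_1),\dots,U(t_j))$ has eigenvalues in $[c,C]$. The predictor of this vector from the centered responses is $V(V+sI)^{-1}y$. The two coefficient matrices differ by a matrix whose singular values are all of order $N^{-1/2}$. Both densities are bounded below on the unit ball, so Le Cam's two-point inequality gives the claim.

(2) Take $b$ and $\epsilon$ Gaussian, and put $T=\ell^3$. Let $g\ge0$ be a nonzero smooth function supported in $[1,2]$ with $|\mathcal Fg(x)|\le Ce^{-\sqrt{|x|}}$. Consider the centered pure-jump processes with Lévy densities
$$z^{-1}e^{-z}\qquad\text{and}\qquad z^{-1}e^{-z}+T^{-2}z^{-2}g(z)\cos(Tz)\qquad(z>0).$$
For large $T$, both are nonnegative and decrease after multiplication by $z$, so both laws are self-decomposable.

The two functions $\psi''$ differ by at most $Ce^{-c\sqrt T}$ on $|x|\le T/2$. By (2.1) and the Gaussian decay of $\varphi_\epsilon$, the response densities differ uniformly by at most $Ce^{-c\sqrt T}$. By tameness, their $L^1$ distance is $O(N^{-2})$. The total variation distance between the two samples therefore tends to zero.

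At $x=T$, the two exponents differ by $T^{-2}(\frac12\int z^{-2}g+o(1))$, while the first characteristic function has modulus $(1+T^2)^{-1/2}$. So the characteristic functions of $L(1)$ differ there by at least $cT^{-3}$. As $z\mapsto e^{\mathrm iTz}$ is $T$-Lipschitz, the Wasserstein distance is at least $cT^{-4}$. Le Cam's inequality again gives the claim.

(3) Suppose that the best predictor from all visits is affine for some schedule. With $s=\operatorname{Var}\epsilon$ and $Y$ centered, the error vector then has conditional mean $s\Sigma^{-1}Y$. Near the origin, this reads
$$s\,\partial_jK(u)=\sum_k\Sigma_{jk}K_\epsilon'(u_k).$$
Equality of mixed derivatives gives $\Sigma_{jk}\{K_\epsilon''(u_k)-K_\epsilon''(u_j)\}=0$.

Some off-diagonal entry of $\Sigma$ is positive. Indeed, the system-noise covariances are positive. Also, $b_1+b_2t_2$ has nonnegative covariance with $b_1+b_2t_j$ for some $j\ne2$. This is obvious for $q=1$, and for $q=2$ it holds because $t_2$ is a convex combination of $t_1$ and $t_3$.

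It follows that $K_\epsilon''$ is constant and $K$ is quadratic near the origin. So $Y$ is Gaussian, and by Cramér's theorem all three components are Gaussian, a contradiction.

The $L^1(f)$ distance between $m$ and its best affine approximation in $L^2(f)$ is therefore positive for every schedule. It is continuous in the schedule, so it is bounded below by compactness. This bounds the $L^2(f)$ distance to every affine function from below. ∎

We add two remarks on the design conditions.

**The number of visits is minimal.** Suppose that all individuals share a schedule with only $q$ visits. Then $Z$ is invertible, and Gaussian variance can be moved from $\epsilon$ to $b$ without changing the law of $Y$. This changes the predictor of $U(t_j)$, so no formula such as (2.2) can hold.

**Assumption 3.1 has a simple sufficient condition.** It holds if $N^{-1}\sum_iX_i^\top X_i$ is uniformly positive definite and a fixed positive fraction of the individuals have $n_i\ge q+3$. To see this, note that for $k\ge2$,
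$$\operatorname{Cov}(Y_1,Y_k)=P(t_k)-ae^{-\lambda t_k},\qquad a=\frac{(e^{\lambda t_1}-1)\operatorname{Var}L(1)}{2\lambda^3}\ge c,$$
where $P$ is a polynomial of degree less than $q$. A nonzero real exponential polynomial with $q+2$ coefficients has at most $q+1$ real zeros. The map from $(P,a,\lambda)$ to the values at $t_2,\dots,t_{q+3}$ is therefore injective, and so is its differential. By compactness, its inverse is Lipschitz uniformly in the schedule.

## 5. Concluding remarks

The Gaussian quasi-likelihood estimates the population parameters of model (1.1) without a distributional specification. We have shown that optimal individual prediction is also possible without a parametric specification, from the smallest possible number of planned visits and under response-dependent dropout. On the self-decomposable class, the minimax regret is $1/N$ up to a logarithmic factor, while the law of the system noise can be estimated no faster than logarithmically.

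Outside that class, our bounds concern the mean absolute distance to the oracle, and we have not determined the minimax squared regret. The assumptions exclude polynomial tails and errors with polynomially decaying characteristic functions. We have not optimized the logarithmic exponents, and we do not give an efficient algorithm for maximizing $\mathbb H_N$.
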